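\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\tX}{\widetilde X}
\newcommand{\tS}{\widetilde S}

\title{Detecting dependent measurement errors\\ in sparse errors-in-variables models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the errors-in-variables model of Rudelson and Zhou,
\[ y=X_0\beta^*+\epsilon,\qquad X=X_0+W, \]
where the $n\times m$ Gaussian matrix $X_0$ has independent rows with covariance $A$, and the Gaussian matrix $W$ has independent columns with covariance $B$. We ask whether one pair $(X,y)$ can reveal that the measurement errors are dependent when $A$ and $B$ are unknown and unstructured. Dependence is measured by the variance of the eigenvalues of $B$, which determines how far the usual standard errors are off.

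Let $\beta^*$ be approximately $d$-sparse, and let $1/\vartheta$ be the signal-to-noise ratio. Once $n\gtrsim\sqrt m+d\log(em/d)$, the minimax separation rate is
\[ \vartheta\left(\frac1{\sqrt m}+\frac{d\log(em/d)}{m}\right), \]
and a polynomial-time test attains it. Thus more covariates help, while more observations do not. For $\vartheta=1$ and $m\lesssim n$, this is also the minimax rate for estimating $\|B\|_F^2/n$, and exact sparsity improves it by logarithmic factors at most. The last statement rests on a construction of sparse priors by Poisson summation over a random lattice.
\end{abstract}

\section{Introduction}

Covariates in neuroscience, genomics and spatial studies are often recorded with errors that are shared among observations. Most of the theory of sparse regression with noisy covariates takes the errors of different observations to be independent; see for example \cite{LW,RT,BRT}. Rudelson and Zhou \cite{RZ} removed this assumption by means of a Kronecker sum covariance. In the Gaussian form of their model, we observe
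\begin{equation}\label{model}
y=X_0\beta^*+\epsilon,\qquad X=X_0+W,\qquad X_0=Z_1A^{1/2},\qquad W=B^{1/2}Z_2 .
\end{equation}
Here $Z_1,Z_2$ are $n\times m$ standard Gaussian matrices, $\epsilon\sim N(0,\sigma^2I_n)$, and the three are independent. They estimate a sparse $\beta^*$ after a correction that requires only $\tau_B=\tr(B)/n$.

We ask whether the data can show that the dependence is there. That is, we test $B=\tau_BI_n$ against alternatives with a large value of
\[ v(B)=\tfrac1n\|B-\tau_BI_n\|_F^2 . \]

To see why this is the relevant distance, suppose that $n$ specimens were processed in batches whose labels have been lost. Inference on $\beta^*$ is driven by the score $X^T(y-X\beta^*)$. For a unit vector $u\perp\beta^*$, the vectors $Xu$ and $y-X\beta^*$ are independent, and hence
\begin{equation}\label{infl}
\tfrac1n\operatorname{Var}\big(u^TX^T(y-X\beta^*)\big)
=(u^TAu+\tau_B)(\sigma^2+\tau_B\|\beta^*\|^2)+v(B)\|\beta^*\|^2 .
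\end{equation}
An analyst who assumes independent errors misses exactly the last term.

\subsection{The model and the method}

As in \cite{RZ}, we assume $\tr(A)=m$. For a set $J$ of rows, let
\[ \hat\tau_J=\frac{\|X_J\|_F^2}{m|J|}-1,\qquad
\hat\Gamma_J=\frac{X_J^TX_J}{|J|}-\hat\tau_JI_m,\qquad
\hat\gamma_J=\frac{X_J^Ty_J}{|J|}. \]
The estimation theory in \cite{RZ} rests on the $\ell_\infty$ norm of $\hat\gamma-\hat\Gamma\beta^*$. Our statistic compares its $\ell_2$ norm with the value expected under independence:
\[ T_J(b)=|J|^2\|\hat\gamma_J-\hat\Gamma_Jb\|^2-\frac1{|J|}\|X_J\|_F^2\,\|y_J-X_Jb\|^2 . \]

Let $d$ be the sparsity, let $L=d\log(em/d)$, and let $\vartheta$ be the noise level defined in Section~\ref{sec:ass}. Write $\|x\|_{(d)}$ for the Euclidean norm of the $d$ entries of $x$ that are largest in absolute value. From a set $I$ of rows we compute a convex variant of the compensated selector of \cite{RT},
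\begin{equation}\label{pilot}
\hat\beta_I\in\arg\min\big\{\|b\|_1:\ \|\hat\gamma_I-\hat\Gamma_Ib\|_{(d)}\le C_2\sqrt{\vartheta L/n}\big\},
\end{equation}
with $\hat\beta_I=0$ if the program is infeasible. Split the rows into sets $I_1,I_2,I_3$ whose sizes differ by at most one, and let $J_i$ be the complement of $I_i$. We reject if at least one of the following holds:
\begin{align}
\big\|XX^T-\tfrac1n\|X\|_F^2I_n\big\|&>C_1\sqrt{n(m+n)},\label{test1}\\
\max_{i\le3}T_{J_i}(\hat\beta_{I_i})&>C_3\,\vartheta n(\sqrt m+L).\label{test2}
\end{align}

\subsection{Our contributions}

Theorems~\ref{upper} and~\ref{lower} determine the minimax separation rate up to constants. Corollary~\ref{est} gives an optimal estimator of $v(B)$, and Theorem~\ref{exact} treats exactly sparse vectors. We know of no earlier result on this testing problem.

The closest work concerns a single data matrix with separable covariance and no response. Efron \cite{Ef} observed that correlated columns make independent rows look dependent; see also \cite{Mu}. Hoff \cite{Ho} proved that, among tests invariant under linear maps of the columns, every unbiased test is trivial. Chen and Liu \cite{CL} obtained an optimal test against one large correlation. They require $m\gtrsim n$ and weak sparsity of both covariance matrices. When $A=I$ is known, the columns are i.i.d., and \cite{CM} gives the rate $1/m$ for $n\lesssim m$. Recent work on dependent errors in variables \cite{QCC} studies how to use an estimated error covariance.

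The obstruction found by Efron and Hoff is present in \eqref{model} too. If $n\ge m$, no test based on $X$ detects $v(B)=c\vartheta$, although $\vartheta$ is the largest possible order of $v(B)$. We show that one sparse response lowers the detectable level to $\vartheta/\sqrt m$, with no structure imposed on $A$ or $B$.

\subsection{Discussion}

Statistics like $T_J$ are familiar from signal detection, confidence sets and sparsity testing with independent rows \cite{ITV,NvdG,CV}, where a pilot estimator is handled by sample splitting. Under our alternative the parts of the sample are dependent. We show that either \eqref{test1} holds, or the dependence is weak enough for splitting to work.

The lower bounds use the fact that latent factors act as a dense perturbation of $\beta^*$, which also underlies spectral deconfounding \cite{CBM}. Under exact sparsity, a sparse vector must imitate this perturbation. In sequence models this is done one coordinate at a time, by matching moments or Fourier transforms \cite{CJ,CCNT}. Here the sparse vector is multiplied by a random matrix under one hypothesis and not under the other, so we construct a prior that is not a product. Our use of Poisson summation is akin to the smoothing argument for lattice Gaussians in \cite{MR}.

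\medskip\noindent{\bf Notation.}
We write $\|\cdot\|$ for the Euclidean norm and the operator norm, $\|\cdot\|_0$ for the size of the support, and $\TV$ for total variation distance. The constants $c,C$ may change from line to line. They depend only on the parameters $M$ and $\eta$ introduced below.

\section{Assumptions and preliminary results}\label{sec:ass}

Fix $M\ge4$. Let $m\ge2$, $1\le d\le m$ and $1/m\le\vartheta\le1$. Denote by $\Theta$ the set of $(A,B,\beta^*,\sigma)$ satisfying the following conditions.
\begin{itemize}
\item[(A1)] $\tr(A)=m$.
\item[(A2)] $M^{-1}I\preceq A\preceq MI$ and $0\preceq B\preceq MI$.
\item[(A3)] $M^{-1}\le\|\beta^*\|\le M$, $\sigma^2\le M\vartheta$ and $\tau_B\le M\vartheta$.
\item[(A4)] $\|\beta^*-\beta_0\|^2\le\vartheta L/n$ for some $d$-sparse vector $\beta_0$.
\end{itemize}
Let $\Theta_0\subset\Theta$ be the subset on which $\beta^*$ itself is $d$-sparse. Up to constants, $1/\vartheta$ is a lower bound on the ratio $\mathsf{S/M}$ of \cite{RZ}, whose definition contains the same floor $1/m$. Condition (A4) is the usual notion of approximate sparsity, in which the approximation error does not exceed the order of the estimation error; cf.\ \cite{BC}.

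For a parameter set $\Theta'$, define
\[ \mathcal R(\Theta',\rho)=\inf_\Psi\Big\{\sup_{\Theta':\,v(B)=0}\Pp(\Psi=1)+\sup_{\Theta':\,v(B)\ge\rho}\Pp(\Psi=0)\Big\}, \]
where $\Psi$ ranges over tests based on $(X,y)$. The separation rate is $v^*(\Theta')=\inf\{\rho:\mathcal R(\Theta',\rho)\le1/2\}$.

The first lemma bounds the bias caused by selecting a statistic with the help of correlated data.

\begin{lemma}\label{select}
Let $\xi=\Lambda\zeta+\xi'$, where $\zeta$ is standard Gaussian and $\xi'$ is an independent Gaussian vector with covariance at most $2MI$. Let $p\ge2$, and let $(f_l)$ be a family of at most $e^p$ polynomials with $\E\max_l\|\nabla f_l(\xi)\|^p\le g^p$. If $\alpha=\alpha(\zeta)$ satisfies $\|\alpha\|_1\le1$, then
\[ \E\Big|\sum_l\alpha_l\big(f_l(\xi)-\E f_l(\xi)\big)\Big|\le Cg\big(1+\|\Lambda\|\sqrt p\big). \]
\end{lemma}

The second lemma is a known commutation property of invariant random matrices; see \cite{Da,IK} for versions of it.

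\begin{lemma}\label{transp}
Let $\Phi$ be a random positive semidefinite matrix of order $\max(m,n)$ whose law is invariant under orthogonal conjugation. Let $\Phi_{[l]}$ be its leading $l\times l$ block, and let $Z$ be an independent $n\times m$ standard Gaussian matrix. Then $\Phi_{[n]}^{1/2}Z$ and $Z\Phi_{[m]}^{1/2}$ have the same law.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app}.

\section{Main results on the separation rate}

Fix $\eta\in(0,1)$.

\begin{theorem}[Upper bound]\label{upper}
There are constants $c_0,C_1,C_2,C_3,C$ such that, if $L\le c_0n$, the test \eqref{test1}--\eqref{test2} has total error at most $\eta$ over $\Theta$ at separation
\[ \rho=C\,\frac{\min\{n,\ \vartheta(\sqrt m+L)\}}m . \]
At separation $Cn/m$, the test \eqref{test1} alone has this property for every $L$.
\end{theorem}

\begin{theorem}[Lower bounds]\label{lower}
There are constants $c,n_0$ such that the following hold for $m,n\ge n_0$.
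\begin{enumerate}
\item[(i)] $\mathcal R(\Theta,\rho)\ge1-\eta$ for $\rho=c\vartheta\min\{n,\sqrt m+L\}/m$.
\item[(ii)] $\mathcal R(\Theta_0,\rho)\ge1-\eta$ for $\rho=c\vartheta\min\{n,\sqrt m\}/m$, even if $d=1$.
\item[(iii)] Every test based on $X$ alone has total error at least $1-\eta$ over $\Theta_0$ at separation $\rho=c\vartheta\min\{n,m\}/m$.
\end{enumerate}
\end{theorem}

We prove these theorems in Sections~\ref{sec:up} and~\ref{sec:low}. Together they give the rate.

\begin{corollary}\label{rate}
Let $m,n\ge n_0$. If $n\ge C(\sqrt m+L)$, then
\begin{equation}\label{main}
v^*(\Theta)\asymp\vartheta\Big(\frac1{\sqrt m}+\frac{d\log(em/d)}m\Big).
\end{equation}
If $\vartheta=1$, then $v^*(\Theta)\asymp\min\{n,\sqrt m+L\}/m$, with no relation assumed among $n,m,d$. Both statements also hold for $\Theta_0$ when $L\le\sqrt m$.
\end{corollary}

The same statistic estimates the strength of the dependence.

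\begin{corollary}\label{est}
Let $\vartheta=1$, $m\le Mn$ and $L\le c_0n$. Compute $\hat\beta$ and $T$ from all rows, and put $\hat v=T(\hat\beta)/\big((m-1)n\|\hat\beta\|^2\big)$. Uniformly over $\Theta$, with probability at least $1-\eta$,
\[ |\hat v-v(B)|\le C\big(m^{-1/2}+L/m\big). \]
\end{corollary}

This rate is optimal by Theorem~\ref{lower}(i). It is also the rate for $\|B\|_F^2/n=v(B)+\tau_B^2$, since $\hat\tau$ has error of order $(mn)^{-1/2}$.

\subsection{Discussions}

When $\sigma^2+\tau_B\asymp\vartheta$, the relative inflation of the variance in \eqref{infl} has order $v(B)/\vartheta$. So \eqref{main} says that dependence becomes detectable when it inflates variances by a fraction $m^{-1/2}+L/m$, whatever the size of the measurement errors.

The sample size does not appear in \eqref{main}. Each of the $m$ coordinates of the score provides one draw from which to judge its variance, however large $n$ is. In particular, for fixed $m\ge n_0$ and small fixed $\rho$, no test is uniformly consistent as $n\to\infty$.

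The alternative includes unequal error variances. The lower bounds do not depend on this, because their priors attain the stated separation through the off-diagonal entries of $B$ alone.

\section{Lower bounds when $\beta^*$ is exactly sparse}

One might suspect that the term $L/m$ is caused by the slack in (A4). For $m\lesssim n$ it is not.

\begin{theorem}\label{exact}
Let $\vartheta=1$, $m,n\ge n_0$ and $1\le d\le m$. Then $\mathcal R(\Theta_0,\rho)\ge1-\eta$ for
\[ \rho=\frac{c\,d}{m\log^{15}m}\,\min\Big\{1,\frac nm\Big\}. \]
Consequently, if $m\le Mn$, then $v^*(\Theta_0)$ equals $(\sqrt m+d)/m$ up to powers of $\log m$, for every $d$.
\end{theorem}

The main ingredient is the following statement. A sparse vector, seen through a known random matrix, can imitate another sparse vector observed at a higher noise level.

\begin{theorem}\label{imit}
Let $\ell=\log m$, $p=m-1$, $\sqrt m\le d\le m$, $k\ge m^2\ell^{15}/d$ and $0<\nu\le9d/(m\ell^{15})$. Let $E$ be a $p\times p$ GOE matrix with off-diagonal variance $1/k$ and diagonal variance $2/k$. Let $\xi\sim N(0,I_p)$ be independent of all other variables.

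There are a number $\alpha'\le3d/(m\ell^4)$ and a conditional law of $\theta\in\R^p$ given $E$ such that $\|\theta\|_0\le d/2$, $\|\theta\|^2\le d/(2\ell^2)$, and
\[ \E\,\TV\Big(\mathcal L\big((I+E)\theta+\xi\mid E\big),\ \mathcal L\big(\delta+\sqrt{1+\nu}\,\xi\big)\Big)\longrightarrow0 \]
as $m\to\infty$, uniformly in $d,k,\nu$. Here the coordinates of $\delta$ are independent, equal to zero with probability $1-\alpha'$ and distributed as $N(0,1-\nu)$ otherwise.
\end{theorem}

We prove these theorems in Sections~\ref{sec:ex} and~\ref{sec:im}. The power of the logarithm has not been optimized.

\section{Proof of Theorem~\ref{upper} and Corollary~\ref{est}}\label{sec:up}

For a random quantity $Y$, we write $Y\lesssim a$ or $Y=O(a)$ if $|Y|\le Ca$ outside an event whose probability is a small absolute multiple of $\eta$. Only a bounded number of such estimates is used.

Put $\beta=\beta^*$, $\bar\beta=\beta/\|\beta\|$, $P=I-\bar\beta\bar\beta^T$ and $\varepsilon=\sqrt{\vartheta L/n}$. Define
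\[ w=W\bar\beta,\qquad \tX=X_0+WP,\qquad r=y-X\beta=\epsilon-\|\beta\|w . \]
Then $X=\tX+w\bar\beta^T$ and $y=\tX\beta+\epsilon$. The matrix $\tX$ is independent of $(w,\epsilon)$. Its covariance $A\otimes I+P\otimes B$ has eigenvalues in $[1/M,2M]$.

Let $\mathcal U$ consist of a $1/2$-net of each $d$-dimensional coordinate sphere, together with $\bar\beta$ and a unit vector parallel to $\beta-\beta_0$. We may take $|\mathcal U|\le e^{CL}$. Let $\mathcal K$ be the absolutely convex hull of $\mathcal U$. Every $d$-sparse unit vector lies in $2\mathcal K$.

When we work within a block of at least $n/4$ rows, we restrict all objects to that block and keep the same letters, including $n$ for its size. We then write
\[ \tau=\tau_B\le4M\vartheta,\qquad D=B-\tau I,\qquad v=v(B),\qquad \tS=\tX\tX^T-\tfrac1n\|\tX\|_F^2I . \]
Define $S$ from $X$ in the same way. Note that $\E\tS=(m-1)D$ and $\E S=mD$.

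\subsection{Stochastic error terms}

\begin{lemma}\label{stoch}
We have $\|S-mD\|\lesssim\sqrt{n(m+n)}$. If $L\le c_0n$, then within each block
\begin{equation}\label{mom}
\|\tX\|\lesssim\sqrt{m+n},\qquad \max_{u\in\mathcal U}\|\tX u\|\lesssim\sqrt n,\qquad \|\tS-(m-1)D\|\lesssim\sqrt{n(m+n)},
\end{equation}
and these three bounds also hold in $L_p$ for $p\le Cn$. Moreover,
\begin{gather*}
\|\epsilon\|+\|w\|\lesssim\sqrt{\vartheta n},\qquad \hat\tau-\tau\lesssim(mn)^{-1/2},\qquad w^Tr+n\hat\tau\|\beta\|\lesssim\sqrt{\vartheta n},\\
\max_{u\in\mathcal U}|u^T\tX^Tr|\lesssim\sqrt{\vartheta nL},\qquad \max_{u,u'\in\mathcal U}|u^T(\hat\Gamma-A)u'|\lesssim\sqrt{L/n}.
\end{gather*}
\end{lemma}

\begin{proof}
Let $a,u,u'$ be unit vectors. By the Hanson--Wright inequality \cite{RV}, the variables $\|\tX^Ta\|^2$ and $\langle\tX u,\tX u'\rangle$ are within $C(\sqrt{mx}+x)$ and $C(\sqrt{nx}+x)$ of their means, respectively, each with probability at least $1-2e^{-x}$. The same holds for $X$. Take union bounds over a $1/4$-net of the unit sphere of $\R^n$ and over $\mathcal U$. Passing to the traceless part at most doubles an operator norm. This gives the bound on $S$ and \eqref{mom}, and integrating the tails gives the moments.

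Next, $\E(\|\epsilon\|^2+\|w\|^2)\le C\vartheta n$ and $\E(\hat\tau-\tau)^2\le C/(mn)$. The bound on $\hat\Gamma$ follows from the latter and the preceding paragraph. The variable $w^Tr$ has mean $-n\tau\|\beta\|$ and variance $\sigma^2\tr B+2\|\beta\|^2\tr B^2\le C\vartheta n$. Also $n|\hat\tau-\tau|\lesssim\sqrt{n/m}\le\sqrt{\vartheta n}$. Finally, given $r$, each $u^T\tX^Tr$ is centered Gaussian with variance at most $2M\|r\|^2$.
\end{proof}

\begin{lemma}\label{pil}
If $C_2$ is large and $c_0$ is small, then $\hat\beta_I-\beta\in C\varepsilon\mathcal K$ whenever the bounds of Lemma~\ref{stoch} hold on the block $I$.
\end{lemma}

\begin{proof}
We have $n(\hat\gamma-\hat\Gamma\beta)=\tX^Tr+(w^Tr+n\hat\tau\|\beta\|)\bar\beta$ and $\beta-\beta_0\in\varepsilon\mathcal K$. Hence $|u^T(\hat\gamma-\hat\Gamma\beta_0)|\le C\varepsilon$ for all $u\in\mathcal U$, and $\beta_0$ is feasible in \eqref{pilot}.

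It follows that $h=\hat\beta_I-\beta_0$ satisfies $\|h\|_1\le2\sqrt d\|h\|$. Sort its entries by size and cut them into groups of $d$. This writes $h$ as a sum of $d$-sparse vectors whose norms add up to at most $\|h\|+\|h\|_1/\sqrt d\le3\|h\|$. Thus $h\in6\|h\|\mathcal K$ and
\[ \big(M^{-1}-C\sqrt{L/n}\big)\|h\|^2\le h^T\hat\Gamma h\le3\|h\|\,\|\hat\Gamma h\|_{(d)}\le6C_2\varepsilon\|h\| .\qedhere \]
\end{proof}

\subsection{An expansion of the statistic}

Choose $C_1$ so that $\|S-mD\|\le C_1\sqrt{n(m+n)}$ is the bound of Lemma~\ref{stoch} for the full sample. Put $C_4=\max(4C_1,2M)$, and consider the following condition on the full matrix $B$:
\begin{equation}\label{H}
\|B-\tau_BI\|\le C_4\sqrt{n/(m+n)} .
\end{equation}

\begin{lemma}\label{expan}
Assume \eqref{H} and $L\le c_0n$. Let $(I,J)=(I_i,J_i)$, $\Delta=\hat\beta_I-\beta$ and $t=\bar\beta^T\hat\beta_I$. Within the block $J$, put $q=\epsilon-tw$. Then
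\[ T_J(\hat\beta_I)=(m-1)\big(q^TDq+nv\|P\Delta\|^2\big)+O\big(\vartheta n(\sqrt m+L)\big). \]
If $m\le Mn$, the same holds when $I$ and $J$ both consist of all rows, without assuming \eqref{H}.
\end{lemma}

\begin{proof}
\emph{Reduction to $\tS$.} Let $\hat r=y-X\hat\beta_I=r-X\Delta=q-\tX\Delta$. By Lemmas~\ref{stoch} and~\ref{pil}, we have $\|X\Delta\|\lesssim\sqrt{\vartheta L}$, $\|\hat r\|\lesssim\sqrt{\vartheta n}$ and $\max_{\mathcal U}|u^T\tX^T\hat r|\lesssim\sqrt{\vartheta nL}$. Moreover, $n(\hat\gamma-\hat\Gamma\hat\beta_I)=\tX^T\hat r+e$, where
\[ e=(w^Tr+n\hat\tau\|\beta\|-w^TX\Delta)\bar\beta+n\hat\tau\Delta\in C\sqrt{\vartheta nL}\,\mathcal K . \]
Since also $\|X\|_F^2-\|\tX\|_F^2\lesssim n$, we obtain
\begin{equation}\label{three}
T_J(\hat\beta_I)=q^T\tS q-2q^T\tS\tX\Delta+(\tX\Delta)^T\tS\tX\Delta+O(\vartheta nL).
\end{equation}

\emph{The first term.} From now on, condition on the full vectors $w$ and $\epsilon$. For unit vectors $a,a'$, the variable $a^T\tS a'$ has variance at most $Cm$. Apply this to the directions of $\epsilon$ and $w$, and use $t\lesssim1$. This gives
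\[ q^T\tS q=(m-1)q^TDq+O(\vartheta n\sqrt m). \]

\emph{The other two terms.} The vector $\Delta$ is now a function of $\tX_I$. Write $\Delta=C\varepsilon\sum_{u\in\mathcal U}\alpha_uu$ with $\|\alpha\|_1\le1$, and put $\alpha=0$ if this is impossible. Let $\zeta$ be the standardization of $\tX_I$, and regress $\tX_J$ on it to get $\tX_J=\Lambda\zeta+\xi'$. The cross-covariance of $\tX_J$ and $\tX_I$ is $P\otimes B_{JI}$. So \eqref{H} gives
\[ \|\Lambda\|\le C\sqrt{n/(m+n)},\qquad m\|D\|\le C\sqrt{n(m+n)} . \]
Both inequalities hold trivially when $I=J$ and $m\le Mn$.

We apply Lemma~\ref{select} with $p=CL$ to the two families
\[ f_u=a^T\tS\tX u,\qquad f_{u,u'}=(\tX u)^T\tS\tX u'\qquad(u,u'\in\mathcal U), \]
where $a$ is the direction of $\epsilon$ or of $w$. The coefficients are $\alpha_u$ and $\alpha_u\alpha_{u'}$. The derivative of $\tS$ in a direction of unit Frobenius norm has operator norm at most $4\|\tX\|$. By \eqref{mom}, we may therefore take $g=C\sqrt{n(m+n)}$ for the first family and $\sqrt n$ times this value for the second. With $Q=\sqrt{nm}+n\sqrt L$, Lemma~\ref{select} bounds the two centered sums by $O(Q)$ and $O(\sqrt nQ)$. Their contribution to \eqref{three} is
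\[ O\big(\sqrt{\vartheta n}\,\varepsilon Q+\varepsilon^2\sqrt nQ\big)=O(\vartheta\sqrt L\,Q)=O\big(\vartheta n(\sqrt m+L)\big). \]

It remains to compute the means. Each $f_u$ is odd in $\tX$ and has mean zero. For fixed $x\in\R^m$, the cross-covariance of the $j$th column of $\tX$ with $\tX x$ is $K_j=(Ax)_jI+(Px)_jB$. Wick's formula gives
\[ \E(\tX x)^T\tS\tX x=(m-1)nv\|Px\|^2+\sum_j\Big[(\tr K_j)^2+\big(1-\tfrac2n\big)\tr K_j^2\Big]. \]
The sum is at most $Cn^2\|x\|^2$, which is $O(\vartheta nL)$ at $x=\Delta$.
\end{proof}

\subsection{Conclusion of the proofs}

\begin{proof}[Proof of Theorem~\ref{upper}]
Under the null hypothesis, $D=0$ on every block. Lemmas~\ref{stoch} and~\ref{expan} then bound the type I error by $\eta/2$ when $C_3$ is large.

Suppose that \eqref{H} fails. As $\|B-\tau_BI\|\le M$, we have $m\ge n$. Hence $m\|B-\tau_BI\|>2C_1\sqrt{n(m+n)}$, and \eqref{test1} holds by Lemma~\ref{stoch}. Since $v(B)\le\|B-\tau_BI\|^2$, this covers every $B$ with $v(B)>C_4^2n/m$, whatever the value of $L$.

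We may therefore assume \eqref{H}, $\vartheta(\sqrt m+L)\le n$ and $v(B)\ge C_5\vartheta(\sqrt m+L)/m$, with $C_5$ as large as we wish. Observe that
\[ n^2v(B)=n\sum_{i\ne l}b_{il}^2+\sum_{i<l}(b_{ii}-b_{ll})^2 . \]
Every pair of rows lies in some $J_i$, and $|J_i|\ge n/2$. So one block $J$ satisfies $v(B_{JJ})\ge v(B)/6$. Work within this block and put $s=\|D\|_F$. Then $s^2\ge C_5\vartheta^2/12$, so $\vartheta/s$ is as small as we wish.

Let $\lambda_i$ be the eigenvalues of $D$. They sum to zero, and for independent standard normal $g_i$,
\[ w^TDw=\sum_i\lambda_i^2g_i^2+\tau\sum_i\lambda_ig_i^2 . \]
The second term and $\epsilon^TD\epsilon$ are $O(\vartheta s)$. Since $\|B\|\le\tau+s$, we also have $\epsilon^TDw=O(\vartheta s+\vartheta^{1/2}s^{3/2})$.

The inequality $\E\exp(-x\sum_i\lambda_i^2g_i^2)\le(1+2xs^2)^{-1/2}$ shows that $\Pp(\sum_i\lambda_i^2g_i^2\le cs^2)\le\sqrt{ec}$. Finally, $t\ge1/(2M)$ when $c_0$ is small. Hence $q^TDq\ge c's^2$, and Lemma~\ref{expan} yields \eqref{test2} for large $C_5$. All of this holds with probability at least $1-\eta/2$.
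\end{proof}

\begin{proof}[Proof of Corollary~\ref{est}]
The variables $\epsilon^TD\epsilon$, $\epsilon^TDw$ and $w^TDw$ have means $0$, $0$ and $nv$, and variances at most $Cn$. Thus $q^TDq=t^2nv+O(\sqrt n)$. Now apply the last part of Lemma~\ref{expan}, and use $t^2+\|P\Delta\|^2=\|\hat\beta\|^2\ge1/(4M^2)$.
\end{proof}

\section{Proof of Theorem~\ref{lower}}\label{sec:low}

Given two priors, the total error of any test is at least one minus the total variation distance between the two mixtures, minus the prior probabilities of violating the respective hypotheses. We say ``with high probability'' when the exceptional probability can be made arbitrarily small by enlarging $n_0$ and the constant $K$ below.

\medskip\noindent{\bf The alternative.}
Let $1\le h\le\min(m,n)$, $\tau=\vartheta/100$ and $k=\lceil K\vartheta mn/h\rceil$. Then $k\ge K\vartheta\max(m,n)\ge K$. Take
\[ A=I,\qquad\beta^*=e_1,\qquad\sigma^2=\vartheta,\qquad B=\tfrac\tau kGG^T, \]
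where $G$ is an $n\times k$ standard Gaussian matrix. With high probability, $\|B\|\le8\tau(1+n/k)\le1/10$ and $\tau_B\le2\tau$.

For $i\ne l$, the variable $b_{il}^2$ has mean $\tau^2/k$ and variance at most $9\tau^4/k^2$. Disjoint pairs of indices give independent variables. By Chebyshev's inequality, with high probability,
\[ v(B)\ge\tfrac1n\sum_{i\ne l}b_{il}^2\ge\frac{\tau^2n}{4k}\ge\frac{c\vartheta h}m . \]

\medskip\noindent{\bf A representation with independent rows.}
We may write $W=\sqrt{\tau/k}\,GH$, with $H$ an independent $k\times m$ standard Gaussian matrix. Condition on $H$ instead of $G$, and put $\Omega=\frac\tau kH^TH$. The rows of $(X,y)$ are then i.i.d.\ Gaussian, with $\operatorname{Cov}(x)=I+\Omega$, $\operatorname{Cov}(x,y)=e_1$ and $\operatorname{Var}(y)=1+\vartheta$. This is the model \eqref{model} with $B'=\tau'I$, where
\begin{equation}\label{nullp}
\tau'=\frac{\tr\Omega}m,\quad A'=I+\Omega-\tau'I,\quad\beta'=A'^{-1}e_1,\quad\sigma'^2=1+\vartheta-e_1^TA'^{-1}e_1 .
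\end{equation}
With high probability, $\|\Omega\|\le1/10$ and $\tau',\Omega_{11}\le2\tau$. In that case
\[ 1-2\tau\le1/A'_{11}\le e_1^TA'^{-1}e_1\le(1-2\tau)^{-1}. \]
Hence $0\le\sigma'^2\le2\vartheta$, and (A1)--(A3) hold.

\medskip\noindent{\bf Part (iii).}
Take $h=\min(m,n)$. The law of $X$ does not involve $\beta'$, which may therefore be replaced by $e_1$.

\medskip\noindent{\bf Part (ii).}
Take $h=\min(n,\sqrt m)$. Rotate $\R^k$ so that the first column of $H$ is parallel to $e_1$. This leaves the joint law of $G$ and the other columns unchanged. Thus we may assume
\[ H=\begin{pmatrix}\chi&z^T\\0&H'\end{pmatrix}, \]
where $z$ and $H'$ are standard Gaussian and $\chi,z,H',G$ are independent.

Replace $z$ by zero. Then $\Omega$ is block diagonal, the bounds above remain valid, and $\beta'$ in \eqref{nullp} is a multiple of $e_1$.

To bound the cost of this change, condition on $G,\chi,H',\epsilon$ and the first column of $X_0$. Let $g$ be the first column of $G$. The last $m-1$ columns of $X$ are independent, and the change only alters their covariance from $I+\frac\tau kgg^T$ to $I$. The Kullback--Leibler divergence is at most $\frac m4(\tau\|g\|^2/k)^2$. By Pinsker's inequality, the two mixtures are within $\sqrt m\,\tau n/k\le1/K$ in total variation.

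\medskip\noindent{\bf Part (i).}
If $L\le\sqrt m$, use part (ii). Otherwise take $h=\min(n,L)$, and keep \eqref{nullp} unchanged. With high probability $\|\beta'-e_1\|\le2\|(\Omega-\tau'I)e_1\|$, and
\[ \E\|(\Omega-\tau'I)e_1\|^2\le\frac{8\tau^2m}k\le\frac{\vartheta L}{Kn}. \]
So (A4) holds with high probability, with $\beta_0=e_1$. \qed

\section{Proof of Theorem~\ref{exact}}\label{sec:ex}

By Theorem~\ref{lower}(ii), we may assume $d\ge\sqrt m$. Let
\[ \ell=\log m,\qquad N=\max(m,n),\qquad k=mN\ell^{15}/d,\qquad\nu=9N/k . \]
Then Theorem~\ref{imit} applies. All $o(1)$ terms are as $m\to\infty$. We discard events of probability $o(1)$ without further comment.

For a matrix $\Sigma$ close to $2I_m$, let $P_\Sigma$ be the law of $n$ i.i.d.\ Gaussian rows with $\operatorname{Cov}(x)=\Sigma$, $\operatorname{Cov}(x,y)=e_1$ and $\operatorname{Var}(y)=3$. Write
\[ \Sigma=\begin{pmatrix}s&u^T\\u&\bar\Sigma\end{pmatrix},\qquad X=(X_1,\bar X). \]
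Under $P_\Sigma$, the law of $(\bar X,y)$ depends only on $\bar\Sigma$, and
\begin{equation}\label{cond}
X_1\mid\bar X,y\ \sim\ N\big(y/3+\bar X\bar\Sigma^{-1}u,\ \omega I_n\big),\qquad\omega=s-\tfrac13-u^T\bar\Sigma^{-1}u .
\end{equation}
In both priors we choose $A$ close to $I$, and set $\beta^*=A^{-1}e_1$ and $\sigma^2=3-e_1^TA^{-1}e_1$.

\medskip\noindent{\bf The alternative.}
Let $\Phi-I$ be an $N\times N$ GOE matrix with off-diagonal variance $1/k$, so that $\|\Phi-I\|=o(1)$. With $\delta$ as in Theorem~\ref{imit}, take
\[ B=\Phi_{[n]},\qquad A=\begin{pmatrix}1&\delta^T/(3\sqrt N)\\ \delta/(3\sqrt N)&I\end{pmatrix}. \]
Both $\|\delta\|_0$ and $\|\delta\|^2$ are $o(d)$, and $\beta^*$ is proportional to $(1,-\delta/(3\sqrt N))$. So the parameter lies in $\Theta_0$. For $n\ge n_0$, the off-diagonal entries of $B$ give $v(B)\ge n/(2k)$ with high probability. This is the required separation.

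By Lemma~\ref{transp}, the mixture is $\E P_\Sigma$ with $\Sigma=A+\Phi_{[m]}$. Here $\bar\Sigma=2I+E$ with $E$ as in Theorem~\ref{imit}, while
\[ 3\sqrt N\,u=\delta+\sqrt\nu\,g,\qquad g\sim N(0,I),\qquad s\sim N(2,2/k), \]
and $E,\delta,g,s$ are independent.

Let $\omega_0=\E(\omega\mid E)=5/3-o(d/N)$. As $u$ has i.i.d.\ centered coordinates,
\[ n\operatorname{Var}(\omega\mid E)\le 2n/k+Cnm\,\E u_1^4=o(1). \]
Replacing $\omega$ by $\omega_0$ in \eqref{cond} costs at most $C\sqrt n|\omega-\omega_0|$ in total variation. We may thus make this replacement.

\medskip\noindent{\bf The null hypothesis.}
Draw $E$, and then draw $\theta$ as in Theorem~\ref{imit}. Define $\Sigma'$ by
\[ \bar\Sigma=2I+E,\qquad3\sqrt N\,u'=(I+E)\theta,\qquad s'=\omega_0+\tfrac13+u'^T\bar\Sigma^{-1}u' . \]
Then $s'=2+o(d/N)$, and $P_{\Sigma'}$ is the model \eqref{model} with $B=I$ and $A'=\Sigma'-I$. The matrix $A'$ maps $(1,-\theta/(3\sqrt N))$ to a multiple of $e_1$. Hence $A'^{-1}e_1$ is $d$-sparse.

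To enforce (A1), replace $A'$ by $mA'/\tr A'$, which preserves this support. We have $\tr A'-m=s'-2+\tr E$. The cost in total variation is therefore at most
\[ C\sqrt{n/m}\;\E|\tr A'-m|\le C\sqrt{n/m}\,\big(o(d/N)+\sqrt{m/k}\big)=o(1). \]
The resulting parameter lies in $\Theta_0$.

\medskip\noindent{\bf Comparison.}
The triple $(E,\bar X,y)$ has the same law in $\E P_\Sigma$ and $\E P_{\Sigma'}$. Given $E$, the pair $(\bar X,y)$ is independent of $u$ and of $u'$. The matrix $F=\bar X\bar\Sigma^{-1}/(3\sqrt N)$ has norm at most one with probability $1-o(1)$.

In both experiments we can then generate the first column as
\[ X_1=y/3+Fz+(\omega_0I-FF^T)^{1/2}\xi', \]
where $\xi'$ is an independent standard Gaussian vector. Under the alternative, $z=\delta+\sqrt\nu g+\xi$. Under the null hypothesis, $z=(I+E)\theta+\xi$. By Theorem~\ref{imit}, the mixtures are $o(1)$ apart. \qed

\section{Proof of Theorem~\ref{imit}}\label{sec:im}

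We define signed weights on the lattice $\ell^{-1}\mathbb Z^p$ that reproduce the target law. We then show that they are essentially positive and carried by sparse vectors.

Let $\phi_s$ be the $N(0,s)$ density, $\phi=\phi_1$, $\alpha=d/(m\ell^4)$ and $\nu'=\nu/(1-\nu)$. Define
\[ \kappa(x)=\frac1{2\pi}\int_{-\pi\ell}^{\pi\ell}e^{-\nu'\omega^2/2+i\omega x}\,d\omega,\qquad h=\phi\cdot(\kappa+\alpha),\qquad h^+=\phi\cdot(\phi_{\nu'}+\alpha). \]
We have $\phi\phi_{\nu'}=Z_0\phi_\nu$ with $Z_0=(2\pi(1+\nu'))^{-1/2}$. Put $Z=Z_0+\alpha$ and $\alpha'=\alpha/Z\le3\alpha$. Then $h^+/Z$ is the density of $\delta_1+\sqrt\nu g_1$. So the target law has density
\[ Q(z)=Z^{-p}\prod_j(h^+*\phi)(z_j). \]
For large $m$ we have $8\ell/\alpha\le m$, and
\begin{equation}\label{kap}
|\kappa|\le\ell,\qquad|\kappa'|\le2\ell^2,\qquad\Big|\kappa(x)-\frac{\sin\pi\ell x}{\pi x}\Big|\le2\nu'\ell^3=o(\alpha).
\end{equation}
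With $\Omega=I+E$, define
\[ q(\theta)=(\ell Z)^{-p}\det\Omega\prod_jh\big((\Omega\theta)_j\big),\qquad\theta\in\ell^{-1}\mathbb Z^p . \]

For a unit vector $e$, let $E_\perp$ be the compression of $E$ to $e^\perp$. It is a GOE matrix independent of $Ee$, and $\|E_\perp\|\to0$ in probability. Let $f$ be a $2$-Lipschitz extension of $\log(1+x)$ from $[-\frac12,\frac12]$. By the Gaussian Poincar\'e inequality, $\tr f(E_\perp)$ has variance $O(m/k)=o(1)$. Hence $\det(I+E_\perp)/D_0\to1$ in probability for a deterministic $D_0$. We have $D_0\le2$ for large $m$, because $\log(1+x)\le x$ and $\tr E_\perp\to0$ in probability. Let
\[ \mathcal G=\{\|E\|\le1/11,\ D_0/4\le\det\Omega\le4D_0\}. \]
By the Schur complement formula, $\mathcal G$ has probability $1-o(1)$ under any law for which $E_\perp$ keeps its distribution and $\|Ee\|\to0$ in probability. This includes the original law.

\medskip\noindent{\bf Step 1: Poisson summation.}
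We claim that on $\mathcal G$, uniformly in $z$,
\begin{equation}\label{pois}
\sum_\theta q(\theta)\prod_j\phi\big(z_j-(\Omega\theta)_j\big)=(1+o(1))\,Q(z).
\end{equation}
By Poisson summation over the lattice $\ell^{-1}\Omega\mathbb Z^p$, the left side equals
\[ Q(z)\sum_{\mathbf n\in\mathbb Z^p}\prod_j\psi_j\big((\Omega^{-1}\mathbf n)_j\big),\qquad
\psi_j(x)=\frac{\int h(u)\phi(z_j-u)e^{-2\pi i\ell xu}\,du}{\int h^+(u)\phi(z_j-u)\,du}. \]

Let $\gamma(u)=\phi(u)\phi(z_j-u)$. Its Fourier transform satisfies $|\hat\gamma(\omega)|=\hat\gamma(0)e^{-\omega^2/4}$. The denominator of $\psi_j$ is at least $\alpha\hat\gamma(0)$. The numerator is $(2\pi)^{-1}\hat\kappa*\hat\gamma+\alpha\hat\gamma$, evaluated at $2\pi\ell x$. The function $\hat\kappa$ equals $\hat\phi_{\nu'}$ on $[-\pi\ell,\pi\ell]$ and vanishes elsewhere.

If $|x|\le1/4$, replacing $h$ by the positive function $h^+$ changes the numerator by at most $\hat\gamma(0)e^{-\pi^2\ell^2/16}$. If $|x|\ge3/4$, the point $2\pi\ell x$ is at distance at least $2\pi\ell|x|/3$ from the support of $\hat\kappa$. Therefore $|\psi_j(0)-1|\le e^{-\ell^2/2}$, and
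\[ |\psi_j(x)|\le\begin{cases}1+e^{-\ell^2/2}&\text{if }|x|\le1/4,\\ m&\text{for all }x,\\ me^{-\ell^2x^2}&\text{if }|x|\ge3/4.\end{cases} \]
In particular, the term $\mathbf n=0$ is $1+o(1)$.

For $\mathbf n\ne0$, put $x=\Omega^{-1}\mathbf n$, so that $\|x-\mathbf n\|\le\|\mathbf n\|/10$. At most $20\|\mathbf n\|^2$ coordinates have $|x_j|>1/4$. If $|x_j|<3/4$, then $|x_j|\le3|x_j-\mathbf n_j|$. Hence
\[ \sum_{j:\,|x_j|\ge3/4}x_j^2\ge(0.81-0.09)\|\mathbf n\|^2 . \]
The term indexed by $\mathbf n$ is thus at most $2\exp\{(20\ell-0.72\ell^2)\|\mathbf n\|^2\}\le2e^{-\ell^2\|\mathbf n\|^2/2}$ in absolute value. These bounds sum to at most $2\{(1+3e^{-\ell^2/2})^p-1\}=o(1)$, which proves \eqref{pois}.

\medskip\noindent{\bf Step 2: long vectors.}
Let $R=d/(2\ell^2)$. A lattice vector with $\|\theta\|^2\le R$ has at most $d/2$ nonzero entries. We claim that
\begin{equation}\label{tail}
\E\,1_{\mathcal G}\sum_{\|\theta\|^2>R}|q(\theta)|=o(1).
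\end{equation}
Let $U$ be the support of $\theta$, $s=|U|$ and $\rho=E\theta$. By \eqref{kap}, the factor $\ell^{-1}|\kappa(\theta_j+\rho_j)+\alpha|$ is at most $1+\alpha$ for $j\notin U$, and at most $2\alpha+2\ell|\rho_j|$ for $j\in U$. Also $(\phi(0)/Z)^p\le e^{\alpha m}$. By the arithmetic-geometric mean inequality, on $\mathcal G$,
\[ |q(\theta)|\le8e^{2\alpha m-0.4\|\theta\|^2}\big(2\alpha+2\ell\|\rho_U\|/\sqrt s\big)^s . \]

The Gaussian vector $\rho$ has covariance $(\|\theta\|^2I+\theta\theta^T)/k$. So the $L_s$ norm of $\|\rho_U\|$ is at most $C\sqrt s\,\|\theta\|/\sqrt k$. For $x\ge R$, put $y=2\alpha+C\ell\sqrt{x/k}$. The shell $x<\|\theta\|^2\le2x$ contributes to \eqref{tail} at most
\[ 8e^{2\alpha m-0.2x}\sum_\theta y^{\|\theta\|_0}e^{-0.2\|\theta\|^2}\le8\exp(2\alpha m-0.2x+4m\ell y). \]
We have $\alpha m\ell=o(R)$ and $m\ell^2/\sqrt k=o(\sqrt R)$. The last bound is therefore at most $8e^{-x/10}$. Summing over $x=2^iR$ proves \eqref{tail}.

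\medskip\noindent{\bf Step 3: positivity.}
Fix $\theta$ with $0<\|\theta\|^2\le R$, and put $u=\Omega\theta$. Let $\widetilde\Pp$ be the law of $E$ reweighted by $\prod_j|h(u_j)|$ and normalized. We claim that, uniformly in $\theta$,
\begin{equation}\label{pos}
\widetilde\Pp\big(\mathcal G\cap\{h(u_j)>0\text{ for all }j\}\big)=1-o(1).
\end{equation}

First reweight by $\prod_j\phi(u_j)$ only, and put $\varsigma^2=\|\theta\|^2/k$. Then $u$ remains Gaussian, with mean $\theta/(1+2\varsigma^2)$. Its variance is $2\varsigma^2/(1+2\varsigma^2)$ along $\theta$, and $\varsigma_1^2=\varsigma^2/(1+\varsigma^2)$ in the orthogonal directions. Thus
\[ u=(1+t)\theta+\varsigma_1g, \]
where $g$ is standard Gaussian and $t$ is an independent normal variable with $|\E t|\le2d/k$ and $\operatorname{Var}t\le1/k$. The remaining weight is $\prod_j|\kappa(u_j)+\alpha|$.

Let $\varrho=\ell\sqrt{d/k}$, so that $\varrho\ell^2=o(\alpha)$. Suppose that $|t|\le\varrho$ and $|g_j|\le\ell$. If $\theta_j=0$, then $|u_j|\le\varrho$ and $\sin(\pi\ell u_j)/(\pi u_j)>0$. If $\theta_j\ne0$, then $|u_j-\theta_j|\le\varrho(1+|\theta_j|)\le2\varrho\ell|\theta_j|$, and so
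\[ \Big|\frac{\sin\pi\ell u_j}{\pi u_j}\Big|\le\frac{\ell|u_j-\theta_j|}{|u_j|}\le4\varrho\ell^2 . \]
In both cases \eqref{kap} gives $\kappa(u_j)+\alpha\ge\alpha/2$.

We always have $|\kappa+\alpha|\le2\ell$. So the average of the $j$th factor over $g_j$ is at most $2\ell$, and it is at least $\alpha/4$ when $|t|\le\varrho$. The ratio of these bounds is at most $m$. At most $d$ of the averages depend on $t$. Consequently,
\[ \widetilde\Pp(|t|>\varrho)\le4m^de^{-k\varrho^2/8}=4e^{d\ell-d\ell^2/8}=o(1). \]
Given $t$ with $|t|\le\varrho$, the $g_j$ are independent under $\widetilde\Pp$. Each exceeds $\ell$ in absolute value with probability at most $2me^{-\ell^2/2}$.

Hence, with $\widetilde\Pp$-probability $1-o(1)$, all $h(u_j)$ are positive and $\|E\theta\|/\|\theta\|\le\varrho+\ell\sqrt{m/k}=o(1)$. The reweighting does not affect the compression of $E$ to $\theta^\perp$. This proves \eqref{pos}.

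\medskip\noindent{\bf Step 4: the prior.}
Let $S^+$ and $S^-$ be the sums of the positive and negative parts of $q(\theta)$ over $\|\theta\|^2\le R$. On $\mathcal G$, we have $q(0)>0$, and $\det\Omega$ is constant up to a factor $16$. So \eqref{pos} gives
\[ \E1_{\mathcal G}S^-=o(1)\,\E1_{\mathcal G}S^+ , \]
where both expectations are finite. Integrating \eqref{pois} over $z$ and using \eqref{tail}, we get $\E1_{\mathcal G}|S^+-S^--1|=o(1)$. It follows that $\E1_{\mathcal G}(S^-+|S^+-1|)=o(1)$.

Given $E$, draw $\theta$ from $\{\|\theta\|^2\le R\}$ with probabilities $\max(q(\theta),0)/S^+$. Put $\theta=0$ if $\mathcal G$ fails or $S^+=0$. On $\mathcal G$, this law differs from $q$ by a signed measure whose total variation has expectation $o(1)$. Together with \eqref{pois}, this proves the theorem. \qed

\section{Conclusion}

In the Kronecker sum model, a sparse response makes the dependence of the measurement errors testable. The detectable variance inflation is $m^{-1/2}+d\log(em/d)/m$, and it does not decrease with the sample size.

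Our bounds do not meet in two regimes. For exactly sparse vectors with $d\gg\sqrt m$ and $m\gg n$, they can differ by a factor $m/n$ in addition to logarithms, and Theorem~\ref{exact} covers only $\vartheta=1$. For small $\vartheta$ and $n\ll\sqrt m+L$, they can differ by a factor $1/\vartheta$. The proofs use Gaussianity, and the thresholds of the test depend on $M$, $d$ and $\vartheta$.

\appendix
\section{Proofs of Lemmas~\ref{select} and~\ref{transp}}\label{app}

\begin{proof}[Proof of Lemma~\ref{select}]
Let $G=\max_l\|\nabla f_l(\xi)\|$ and $h_l(\zeta)=\E(f_l(\xi)\mid\zeta)$. Then $\|\nabla h_l\|\le\|\Lambda\|\,\E(G\mid\zeta)$. Pisier's inequality \cite{Pi} states that
\[ \|h-\E h\|_{L_p}\le C\sqrt p\,\big\|\,\|\nabla h\|\,\big\|_{L_p} \]
for a smooth function $h$ of a standard Gaussian vector and $p\ge2$. As there are at most $e^p$ functions, it yields $\E\max_l|h_l-\E h_l|\le C\sqrt p\,\|\Lambda\|g$.

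Given $\zeta$, the coefficients $\alpha_l$ are fixed. By the Poincar\'e inequality, the conditional variance of $\sum_l\alpha_lf_l(\xi)$ is at most $2M\,\E(G^2\mid\zeta)$. Hence $\E|\sum_l\alpha_l(f_l-h_l)|\le Cg$. Adding the two bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{transp}]
By transposition, we may assume $m\ge n$. Both laws are invariant under left and right multiplication by orthogonal matrices. It is therefore enough to compare singular values.

Write $Z=(ZZ^T)^{1/2}V^T$, where $V$ is a uniformly distributed $m\times n$ orthonormal frame independent of $ZZ^T$. Then
\[ Z\Phi Z^T=(ZZ^T)^{1/2}(V^T\Phi V)(ZZ^T)^{1/2}. \]
The matrix $V^T\Phi V$ has the law of $\Phi_{[n]}$ and is independent of $ZZ^T$. Hence the eigenvalues of $Z\Phi Z^T$ are distributed as those of $\Phi_{[n]}^{1/2}ZZ^T\Phi_{[n]}^{1/2}$.
\end{proof}

\end{document}
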